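# A Golden-Ratio Threshold for the Markov Chain Approximation of a Non-Zero-Sum Reinsurance Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the standard upwind Markov chain approximation of a reinsurance game between two symmetric insurers with independent Brownian risks. Each insurer subtracts $\kappa$ times the rival's surplus from its own. The behavior of the method changes at $\kappa_0=(\sqrt5-1)/2$. If $\kappa<\kappa_0$ and the utilities are smooth and close to exponential, the computed values converge at first order to a feedback Nash value. For a dense set of $\kappa\in(\kappa_0,1]$, with retention levels confined to a band, we construct $C^\infty$ utilities, arbitrarily close to exponential, for which the method fails in exact arithmetic. Every step has a unique equilibrium, and the values converge at first order along a geometric sequence of meshes. Yet the limit is neither an open-loop Nash value nor a solution of the Hamilton–Jacobi–Isaacs (HJI) system.

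For exponential utilities we also study the worst-case precision needed on a mesh of size $h$. Below $\kappa_0$, $O(\log(1/h))$ digits suffice. Above it, for a band or the full retention range, order $h^{-2}$ digits are necessary and sufficient, and we find the constant. For the algorithm of Bui, Cheng, Jin and Yin with compound Poisson claims, we give examples that need at least order $h^{-1}$ digits.

**Key Words.** Non-zero-sum game, reinsurance, relative performance, Markov chain approximation, lower bound.

## 1 Introduction

An insurer that is judged against a competitor cares about the competitor's reinsurance as well as its own. The choice of retention levels then becomes a non-zero-sum game. Building on the relative performance criterion of Espinosa and Touzi (2015), Bensoussan et al. (2014) solved such a game in closed form for exponential utilities and diffusion-approximated claims. Lacker and Zariphopoulou (2019) studied related portfolio games.

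Other utilities and claim models call for computation. Bui et al. (2018) proposed to replace the surplus by a locally consistent Markov chain and to solve a one-step Nash problem at each node, backward in time. They stated a convergence theorem for a regime-switching jump-diffusion model, with no restriction on the competition weights, and applied the method to exponential utilities. Their argument follows the one for control problems in Kushner and Dupuis (2001). For a single HJB equation with a comparison principle, monotone, stable and consistent schemes converge (Barles and Souganidis, 1991).

Less is known for non-zero-sum games. Kushner (2007) related approximate equilibria of the chain and of the diffusion when the players control only the drift. De Frutos et al. (2021) obtained $\varepsilon$-equilibria of deterministic games, assuming Lipschitz bounds on the discrete feedbacks. Lei and Pun (2021) proved well-posedness for parabolic systems arising in games with controlled volatility. In the negative direction, Bressan and Shen (2004) showed that first-order Nash systems can be ill-posed, and Cacace et al. (2011) observed oscillating iterations in experiments on deterministic games. Outside game theory, Bellettini et al. (2013) showed that the lattice limit of a scalar forward–backward parabolic equation depends on how its data are approximated.

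In this work we ask how far a convergence statement like that of Bui et al. can go. We test it on the most regular member of the family: the symmetric diffusion model with one regime and independent risks. For exponential utilities its equilibrium is constant and does not depend on $\kappa$. Nevertheless, the algorithm has a threshold at $\kappa(1+\kappa)=1$.

Our contributions are as follows. First, below the threshold the method converges at rate $O(h)$ for smooth utilities near the exponential one (Theorem 4.2). Second, this threshold cannot be raised. For every $\kappa\in(\kappa_0,1]$ that is a ratio of odd integers, and for retentions in a band, an explicit smooth utility makes the unmodified scheme converge to a wrong limit along a geometric sequence of meshes (Theorem 4.7). The noise is uniformly nondegenerate, and there is never a choice among equilibria. We know of no earlier example of this kind. Third, for exponential utilities above the threshold, with a band or the full retention range, we find the necessary precision with its exact constant (Theorem 4.5). Only Proposition 5.1 concerns the compound Poisson model of Bui et al. itself. It gives, for each $\kappa\in(0,1)$, parameters for which their recursion needs at least order $1/h$ digits.

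Several techniques are borrowed. Deducing convergence from linearized stability goes back to Strang (1964). The Fourier norms are of the kind used by Duchon and Robert (1988), and the passage from linear to nonlinear growth follows the pattern of Guo and Strauss (1995). The further step here is to show that the growing mode saturates in a pattern that lasts over the whole horizon and changes the value.

Section 2 describes the game and Section 3 the algorithm. Section 4 proves the three theorems. Section 5 gives examples, and Section 6 closes with some remarks.

## 2 Formulation

Fix $T>0$ and $\kappa\in(0,1]$. Throughout, $\{k,l\}=\{1,2\}$, and $K$ denotes constants that do not depend on the mesh. Put
$$\gamma=\kappa(1+\kappa),\qquad \nu=\kappa+\tfrac12\kappa^2-\tfrac12 .$$
Thus $\gamma<1$ exactly when $\kappa<\kappa_0$.

### 2.1 Insurance Model

An insurer with risk aversion $\eta$ that retains a proportion $\alpha_k\in[0,1]$ of its business has surplus increments $\alpha_k(\mu_R\,dt+\sigma_R\,dB_k)$. We measure money in units of $1/\eta$, time in units of $\sigma_R^2/\mu_R^2$, and retention in units of $\mu_R/(\eta\sigma_R^2)$. Then
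$$dX_k=a_k\,(dt+dW_k),\qquad a_k\in I=[a_-,a_+],\tag{2.1}$$
where $W_1,W_2$ are independent Brownian motions. We assume $0\le a_-<1<a_+<\infty$.

Let $c_{kk}=1$ and $c_{kl}=-\kappa$, so that $c_k\cdot x=x_k-\kappa x_l$. Insurer $k$ maximizes
$$\mathbb E\,U_k(c_k\cdot X(T)),\qquad U_k(y)=-e^{-y}\big(1+\varphi_k(y)\big).$$

For $u(x)=\int e^{i\xi\cdot x}\hat u(d\xi)$, and for a family $(u_\tau)$ of such functions, define
$$\|u\|_m=\int(1+|\xi|)^m|\hat u|(d\xi),\qquad [\![u]\!]_m=\int(1+|\xi|)^m\sup_\tau|\hat u_\tau|(d\xi).$$
The supremum is the least measure dominating all $|\hat u_\tau|$. Both are Banach algebra norms, so analytic functions act on small elements by their power series. Schwartz functions and smooth periodic functions have finite norms. If $\|\varphi_k\|_2$ is small, then $U_k$ is increasing, strictly concave, and satisfies the Inada conditions.

**Definition 2.1.** The interval $I$ is a *full range* if $a_-=0$. It is a *band* if $I=[1-\iota,1+\iota]$ with $\iota>0$ and $\gamma(1-\iota)>1+\iota^2$.

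A full range corresponds to allowing every $\alpha_k\in[0,1]$. Bands exist for every $\kappa>\kappa_0$.

### 2.2 Nash Equilibrium

An *open-loop equilibrium* is a pair of $I$-valued processes, progressively measurable for the Brownian filtration, each of which is optimal against the other. Feedback equilibria are obtained from the HJI system.

Let $\tau$ be the time to go, and write the value of insurer $k$ as
$$V^k=-e^{-c_k\cdot x}G^k(\tau,x).$$
We call $G$ the *normalized value*. Each insurer prefers a smaller $G^k$. Define
$$J_0G=(P^k_j,Q^k_j)_{k,j\in\{1,2\}},\qquad P^k_j=(c_{kj}-\partial_j)G^k,\qquad Q^k_j=(c_{kj}-\partial_j)^2G^k .$$
The HJI system is
$$\partial_\tau G=F(J_0G),\qquad G^k(0,x)=1+\varphi_k(c_k\cdot x),\tag{2.2}$$
where
$$F^k=\sum_{j=1}^2\Big(\tfrac12a_j^2Q^k_j-a_jP^k_j\Big),\qquad a_j\in\operatorname*{argmin}_{a\in I}\Big(\tfrac12a^2Q^j_j-aP^j_j\Big).\tag{2.3}$$
By Itô's formula, a classical solution with bounded derivatives and Lipschitz minimizers is the value of a feedback equilibrium.

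The map $F$ is positively homogeneous of degree one. Where $P^1_1,P^2_2>0$, the minimizers are unique and $F$ is locally Lipschitz. Near $J^\circ=J_0 1$ we have $a_j=P^j_j/Q^j_j$, so $F$ is analytic there. Since $F^k(J^\circ)=\nu$, the solution for $\varphi_1=\varphi_2=0$ is $G^k=e^{\nu\tau}$, with $a_1=a_2=1$.

Near $J^\circ$, differentiation gives
$$\frac{\partial F^k}{\partial Q^k_j}=\frac{a_j^2}{2},\qquad \frac{\partial F^k}{\partial Q^l_k}=0,\qquad \frac{\partial F^k}{\partial Q^l_l}=-\frac{a_l\,(a_lQ^k_l-P^k_l)}{Q^l_l}.\tag{2.4}$$
At $J^\circ$ the last derivative equals $-\gamma$.

## 3 Numerical Algorithm

Fix $0<r\le 1/(12a_+^3)$. Let $h\le1$ be the mesh and $\delta=rh^2$ the time step. From $x\in h\mathbb Z^2$ the chain moves to $x+he_j$ with probability $r(a_j^2/2+ha_j)$ and to $x-he_j$ with probability $ra_j^2/2$. Otherwise it stays at $x$. This is the usual upwind chain, and it is locally consistent with (2.1).

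Backward induction solves a one-step game at each node. Define $J_hG$ by
$$P^k_j=\frac{G^k(x)-e^{-c_{kj}h}G^k(x+he_j)}h,$$
$$Q^k_j=\frac{e^{-c_{kj}h}G^k(x+he_j)-2G^k(x)+e^{c_{kj}h}G^k(x-he_j)}{h^2}.$$
The one-step equilibria are the minimizers in (2.3), and the normalized values with $n$ steps to go satisfy
$$G_{n+1}=G_n+\delta F(J_hG_n),\qquad G_0=G(0,\cdot).\tag{3.1}$$
When convenient, we let $x$ range over all of $\mathbb R^2$ in (3.1).

Put $\sigma_j=4h^{-2}\sin^2(h\xi_j/2)$, with $\sigma_j=\xi_j^2$ for $h=0$, and let $|\sigma|=\sigma_1+\sigma_2$. Note that $\delta|\sigma|\le8r$. The symbol of $P^k_j$ is $O(1+|\sigma|^{1/2})$, and that of $Q^k_j$ is $-\sigma_j+O(1+|\sigma|^{1/2})$. The symbol of $J_h-J_0$ is $O(h(1+|\xi|)^3)$. By (2.4), the symbol of $F'(J^\circ)J_h$ is
$$-S_\gamma+O(1+|\sigma|^{1/2}),\qquad S_\gamma=\begin{pmatrix}|\sigma|/2&-\gamma\sigma_2\\-\gamma\sigma_1&|\sigma|/2\end{pmatrix}.\tag{3.2}$$
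The eigenvalues of $S_\gamma$ are $|\sigma|/2\pm\gamma\sqrt{\sigma_1\sigma_2}$. So each insurer's own equation is parabolic, but the system has a backward-parabolic mode when $\gamma>1$.

We use three elementary facts about powers of operators.

* **(F1)** If $B=\alpha\,\mathrm{Id}+H$ with $H^2=\rho^2\,\mathrm{Id}$ and $\alpha,\rho\ge0$, then $\|B^n\|\le(\alpha+\rho)^n+n\|H\|(\alpha+\rho)^{n-1}$.
* **(F2)** If $\|B^n\|\le K\rho^n$ for all $n$, then $\|(B+B')^n\|\le K(\rho+K\|B'\|)^n$.
* **(F3)** A translation-invariant nearest-neighbor operator on the lattice satisfies $\|B^n\|_{\infty\to\infty}\le K(n+1)\sup_\xi\|\hat B(\xi)^n\|$.

The first two follow by expanding the power. The third follows from the Cauchy–Schwarz inequality and Parseval's identity, since the kernel of $B^n$ is supported on at most $(2n+1)^2$ nodes.

Write $\langle\sigma\rangle$ for the Fourier multiplier $1+|\sigma|$. Let $\partial u$ mean $(u_{n+1}-u_n)/\delta$ if $h>0$, and $\partial_\tau u$ if $h=0$.

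**Lemma 3.1.** *Let $\mathcal A$ have a symbol of the form (3.2) with $0\le\gamma<1$. If $\partial u=\mathcal Au+f$ on $[0,T]$, then, uniformly in $h\in[0,1]$,*
$$[\![\langle\sigma\rangle u]\!]_m\le K\big(\|\langle\sigma\rangle u_0\|_m+[\![f]\!]_m\big).$$

**Proof.** By (F1),
$$\|(\mathrm{Id}-\delta S_\gamma)^n\|\le K(1+n\delta|\sigma|)e^{-(1-\gamma)n\delta|\sigma|/2}\le Ke^{-(1-\gamma)n\delta|\sigma|/4}.$$
By (F2), the lower-order terms cost a factor $\exp\{Kn\delta(1+|\sigma|^{1/2})\}$. Hence the propagator over a time $\tau\le T$ is bounded by $Ke^{-(1-\gamma)\tau|\sigma|/8}$. Letting $\delta\to0$ with $\sigma$ fixed gives the same bound for $h=0$. The time integral, or Riemann sum, of this bound is at most $K/(1+|\sigma|)$. Duhamel's formula completes the proof. ∎

## 4 Convergence and Its Failure

### 4.1 The Open-Loop Values

We first locate all open-loop values. The threshold plays no role here.

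**Lemma 4.1.** *Let $\kappa\in(0,1]$, and let $\varepsilon=\max_k\|\varphi_k\|_4$ be sufficiently small. From every initial state there is an open-loop equilibrium. Every open-loop equilibrium has normalized values $e^{\nu T}(1+O(\varepsilon))$.*

**Proof.** *Step 1.* Given a pair of controls, let $M^k_t=\mathbb E[U_k'(c_k\cdot X(T))\mid\mathcal F_t]$, and write $dM^k=-M^k\zeta^k\cdot dW$. The payoff of insurer $k$ is concave in $a_k$. Its derivative in a direction $v$ is $\mathbb E\int_0^T M^k(1-\zeta^k_k)v\,dt$. Put $Z^k_j=\zeta^k_j-c_{kj}a_j$. Then the pair is an equilibrium if and only if each $a_k$ is almost everywhere the projection of $1-Z^k_k$ onto $I$.

Define $Y^k$ by $M^k=\exp\{-c_k\cdot X+\nu(T-t)-Y^k\}$. Then
$$dY^k=Z^k\cdot dW+b^k\,dt,\qquad b^k=\tfrac12|\zeta^k|^2-c_k\cdot a-\nu .$$
The terminal value is $Y^k_T=\psi_k(c_k\cdot X(T))$, where $\psi_k=-\log(1+\varphi_k-\varphi_k')$.

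*Step 2.* In equilibrium $|a_k-1|\le|Z|$, so $|b|\le K(|Z|+|Z|^2)$. By Itô's formula there are $y_0,K'>0$ such that $e^{K's}|Y_s|^2$ is a submartingale on any interval $[t,T]$ where $|Y|\le y_0$ almost surely. On such an interval $|Y|\le K\varepsilon$, with $K$ independent of $t$.

Since the controls are bounded, $\|Y^k_t\|_{L^\infty}\le\|Y^k_{t'}\|_{L^\infty}+K(t'-t)$ for $t<t'$. For small $\varepsilon$ we can therefore extend the interval to the left by steps of fixed length. Thus $|Y_0|\le K\varepsilon$. The payoff equals $-(1+O(\varepsilon))M^k_0$, which proves the estimate.

*Step 3.* For existence, we seek $Y^k=y^k(T-t,X)$. Then $Z^k_j=a_j\partial_jy^k$ and $a_k=1/(1+\partial_ky^k)$, and we need
$$\partial_\tau y^k=\sum_j\big(\tfrac12a_j^2\partial_j^2y^k+a_j\partial_jy^k\big)-b^k,\qquad y^k(0,x)=\psi_k(c_k\cdot x).$$
The right side is analytic in the derivatives of $y$ and vanishes at zero. Its linear part has the form (3.2) with $0$ in place of $\gamma$. Lemma 3.1 and the contraction principle give a solution with $[\![y]\!]_2\le K\varepsilon$. The feedbacks $a_k$ are Lipschitz and take values in $I$. Since $\zeta^k$ is bounded, the process $M^k$ defined from $Y^k$ is a martingale with the required terminal value. Step 1 now applies. ∎

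### 4.2 Convergence Below the Threshold

**Theorem 4.2.** *Let $\kappa<\kappa_0$, and let $\varepsilon=\max_k\|\varphi_k\|_4$ be sufficiently small. Then (2.2) has a classical solution $G$, which is a feedback Nash value. For small $h$, all one-step equilibria are unique and*
$$\sup_{n\delta\le T}\ \sup_x|G_n(x)-G(n\delta,x)|\le Kh .$$
*The equilibrium retention levels converge at the same rate.*

**Proof.** Write $G=e^{\nu\tau}(1+u)$. By homogeneity,
$$\partial_\tau u=(F'(J^\circ)J_0-\nu)u+\mathcal R(J_0u),$$
where $\mathcal R$ is analytic and vanishes to second order at $0$. Lemma 3.1 with $m=2$ and the contraction principle give a solution with $[\![u]\!]_4\le K\varepsilon$.

It follows that $\partial_\tau^2G=F'(J_0G)J_0F(J_0G)$ is bounded in $[\![\cdot]\!]_0$, and that $[\![(J_h-J_0)G]\!]_0\le Kh$. So $G(n\delta,\cdot)$ satisfies (3.1) up to a residual whose $[\![\cdot]\!]_0$ norm is $O(\delta h)$.

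Put $v_n=e^{-\nu n\delta}(G_n-G(n\delta,\cdot))$. Then $v_0=0$ and $\partial v=\mathcal Av+f$, where
$$\mathcal A=e^{-\nu\delta}F'(J^\circ)J_h+(e^{-\nu\delta}-1)/\delta$$
has the form (3.2). Let $E_n$ be $[\![\langle\sigma\rangle v]\!]_0$ taken over the steps $0,\dots,n$. While $E_n$ is small, the norm of $f$ over those steps is at most $K(\varepsilon+h+E_n)E_n+Kh$. Lemma 3.1 gives
$$E_{n+1}\le K(\varepsilon+h+E_n)E_n+Kh .$$
Induction yields $E_n\le2Kh$. In particular $J_hG_n=J_0G(n\delta,\cdot)+O(h)$, which gives the remaining assertions. ∎

### 4.3 Checkerboard Solutions and Precision

Let $\chi(x)=(-1)^{(x_1+x_2)/h}$. We look for solutions of (3.1) of the form
$$G^1_n=G^2_n=g_n\big(1-\tfrac14h^2w_n\chi\big).$$
For $w=(w^1,w^2)$, let $E(w)$ be the vector with entries $P^k_j=0$ and $Q^k_j=w^k$. Direct computation gives $-\frac14h^2J_h\chi=\chi E_h$, with a constant vector $E_h=E(1,1)+O(h)$. Put $f_h(w)=F^1(J_h1+wE_h)$ for real $w$. By symmetry between the insurers, (3.1) becomes
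$$\begin{aligned}g_{n+1}&=g_n\big(1+\tfrac\delta2[f_h(w_n)+f_h(-w_n)]\big),\\ g_{n+1}w_{n+1}&=g_n\big(w_n+2r[f_h(-w_n)-f_h(w_n)]\big).\end{aligned}\tag{4.1}$$
We analyze this recursion in a form that also serves Section 5.

**Lemma 4.3.** *Let $f_h\to f$ uniformly on $[-L,L]$ and in $C^1$ near $0$. Assume that $f'(0)<0$ and that $f$ has Lipschitz constant less than $1/(4r)$. Assume also that $d(w)=f(-w)-f(w)$ is positive on $(0,w^*)$ and negative on $(w^*,L]$, where $0<w^*<L$. Put $\mu=1-4rf'(0)$.*

*Suppose that $g_0=1$, $w_0>0$, $\delta\to0$, and $\delta\log(1/w_0)\to t_0\log\mu$ with $0<t_0<T$. Then $w_n\in(0,L)$ for small $h$, and*
$$g_{\lfloor T/\delta\rfloor}\to\exp\{f(0)t_0+f(w^*)(T-t_0)\}.$$

**Proof.** Fix a small $\omega>0$. Let $o(1)$ refer to $h\to0$ followed by $\omega\to0$. While $w_n\le\omega$, we have $w_{n+1}/w_n=\mu+o(1)$ and $g_{n+1}/g_n=1+\delta(f(0)+o(1))$. So $w_n$ first exceeds $\omega$ at time $n\delta=t_0+o(1)$, and it then lies in $[\omega,(\mu+1)\omega]$.

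The limiting map $w\mapsto w+2rd(w)$ is increasing. Its iterates converge to $w^*$ uniformly on that interval, and it sends $[w^*-\omega,w^*+\omega]$ into its own interior. Hence $w_n$ enters the latter interval after a number of further steps that is bounded as $h\to0$, and it stays there. From then on $g_{n+1}/g_n=1+\delta(f(w^*)+o(1))$. ∎

In our game the limit of $f_h$ is
$$f(w)=\tfrac12a^2(1+\kappa^2+2w)-(1-\kappa)a,\qquad a=a(w)=\operatorname*{argmin}_{a\in I}\big(\tfrac12a^2(1+w)-a\big).\tag{4.2}$$

**Lemma 4.4.** *Let $\kappa>\kappa_0$, and let $I$ be a full range or a band. Then (4.2) satisfies the assumptions of Lemma 4.3 for large $L$, with $f(0)=\nu$ and*
$$\mu=1+4r(\gamma-1),\qquad \Gamma:=\nu-f(w^*)>0 .$$
*For a full range with $1-1/a_+\ge\sqrt{(\gamma-1)/\kappa}$, we have $\Gamma=(\gamma-1)/2$. For a band,*
$$w^*=\frac{\gamma\iota}{1+\iota^2}>\frac{\iota}{1-\iota},\qquad \Gamma=\iota^2\Big(\frac{2\gamma}{1+\iota^2}-\frac{1+\kappa^2}2\Big).\tag{4.3}$$

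**Proof.** The convergence of $f_h$ follows from the regularity of $F$. Where the constraint is inactive, $a=1/(1+w)$ and $f=p(a)$, with $p(a)=\kappa a-\frac12(1-\kappa^2)a^2$. There $f'=-a^2p'(a)$. Where the constraint is active, $f'=a^2$. Thus $|f'|\le a_+^3$ and $f'(0)=1-\gamma$.

For $0<w\le1-1/a_+$, neither $a(w)$ nor $a(-w)$ is constrained, and
$$d(w)=\frac{2w(\gamma-1-\kappa w^2)}{(1-w^2)^2}.$$
For larger $w$ we have $a(-w)=a_+$, so $d'\le1-a_+^2<0$. Hence $d$ has exactly one positive zero, with the required signs.

For a full range, $f(w^*)=p(1/(1+w^*))<p(1)=\nu$, because $p'\ge\gamma-1$ on $[0,1]$. Under the extra condition on $a_+$, we get $w^*=\sqrt{(\gamma-1)/\kappa}$ and $f(w^*)=\kappa/2$.

For a band and $w\ge\iota/(1-\iota)$, we have $a(\pm w)=1\mp\iota$ and $d(w)=2\gamma\iota-2(1+\iota^2)w$. This gives (4.3), and $\Gamma>\iota^2$. ∎

A *run with precision $\epsilon$* is a run of (3.1) in which every value $G^k_n(x)$, including those with $n=0$, is multiplied by an arbitrary factor in $[1-\epsilon,1+\epsilon]$ before it is used. For $\kappa>\kappa_0$, set
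$$\Lambda=r^{-1}\log\big(1+4r(\gamma-1)\big).$$
As $r\to0$, $\Lambda$ increases to $4(\gamma-1)$.

**Theorem 4.5.** *Let $\varphi_1=\varphi_2=0$, and let $h\to0$.*

(a) *If $\kappa<\kappa_0$, every run with precision $h^{11}$ satisfies $G^k_n=e^{\nu n\delta}+O(h)$, uniformly for $n\delta\le T$.*

(b) *If $\kappa>\kappa_0$ and $s>\Lambda T$, the same holds for every run with precision $e^{-s/h^2}$.*

(c) *Let $\kappa>\kappa_0$, let $I$ be a full range or a band, and let $0<s<\Lambda T$. The run that starts from $G^k_0=1-e^{-s/h^2}\chi$ and is exact afterwards satisfies, uniformly in $x$,*
$$G^k_{\lfloor T/\delta\rfloor}\to\exp\{\nu T-\Gamma(T-s/\Lambda)\}\ne e^{\nu T}.$$

Thus, in the setting of (c), the worst-case number of decimal digits required is $(1+o(1))\Lambda T/(h^2\log10)$.

**Proof.** Part (c) follows from Lemmas 4.3 and 4.4, with $w_0=4h^{-2}e^{-s/h^2}$ and $t_0=s/\Lambda$.

For (a) and (b), the exact run is $(1+\delta\nu_h)^n$, where $\nu_h=F^1(J_h1)=\nu+O(h)$. Write a perturbed run as $(1+\delta\nu_h)^n(1+u_n)$. While $\|u_n\|_\infty\le h^3$,
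$$u_{n+1}=Bu_n+O\big(h^{-2}\|u_n\|_\infty^2+\epsilon\big),\qquad B=\frac{\mathrm{Id}+\delta F'(J_h1)J_h}{1+\delta\nu_h}.$$
Since $h|\sigma|\le3|\sigma|^{1/2}$, the symbol of $(B-\mathrm{Id})/\delta$ has the form (3.2).

In case (a), the proof of Lemma 3.1 and (F3) give $\|B^n\|_{\infty\to\infty}\le Kh^{-2}$ for $n\delta\le T$. Therefore
$$\|u_n\|_\infty\le Kh^{-4}\Big(h^{-2}\max_{i<n}\|u_i\|_\infty^2+h^{11}\Big),$$
and induction gives $\|u_n\|_\infty\le2Kh^7$.

In case (b), apply (F1) to $\mathrm{Id}-\delta S_\gamma$. Here $\alpha+\rho\le1+(\gamma-1)\delta|\sigma|/2\le\mu$. Choose $\mu'>\mu$ with $T\log\mu'<rs$. By (F2) and (F3), $\|B^n\|_{\infty\to\infty}\le K(\mu')^n$ for small $h$. The quadratic term is $O(h\|u_n\|_\infty)$, so Gronwall's inequality gives
$$\|u_n\|_\infty\le K(\mu'+Kh)^ne^{-s/h^2}.$$
For small $h$, this stays below $h^3$ for all $n\le T/(rh^2)$. ∎

### 4.4 A Wrong Limit in Exact Arithmetic

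The perturbation in Theorem 4.5(c) depends on $h$. To obtain a fixed game, we need the checkerboard to persist on a nonconstant background. In this subsection $I$ is a band, and vectors carry the maximum norm.

Let $\mathcal P$ be the linear map obtained from one step of (3.1) by imposing the controls
$$a_1=a_2=\hat a(x):=1-\iota\chi(x).$$
It acts on each $G^k$ separately and has nonnegative coefficients. It commutes with the lattice translations that preserve $\chi$. Hence it commutes with the four operators
$$\mathcal T_0G=\frac{\mathcal PG-G}\delta-f(w^*)G,\qquad \mathcal T_jG(x)=\frac{G(x+2he_j)-G(x)}{2h}\quad(j=1,2),$$
$$\mathcal T_3G(x)=\frac{G(x+2he_1)+G(x)-G(x+he_1+he_2)-G(x+he_1-he_2)}{h^2}.$$
Given $\theta>0$, call a node $x$ *locked* for $G$ if $G^k(x)>0$ and $|(\mathcal T_iG)^k(x)|\le\theta G^k(x)$ for all $i$ and $k$.

**Lemma 4.6.** *There are $\theta,\varepsilon>0$ such that the following hold for small $h$.*

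(i) *If $x$ and its four neighbors are locked for $G$, then $(\hat a(x),\hat a(x))$ is the unique one-step equilibrium at $x$, and $x$ is locked for $\mathcal PG$.*

(ii) *If $|G-1|\le\varepsilon$ and $|J_hG-J^\circ-\chi E(w^*,w^*)|\le\varepsilon$ at $x$ and its four neighbors, then $x$ is locked for $G$.*

**Proof.** We treat one component and drop the index $k$. Let $D_j^+$, $D_j^c$ and $D_j^2$ be the forward, centered and second difference quotients. Up to errors $O\big(h(|G|+|D_j^+G|+|D_j^2G|)\big)$,
$$P_j=c_jG-D_j^+G,\qquad Q_j=c_j^2G-2c_jD_j^+G+D_j^2G .\tag{4.4}$$
We also have the exact identities
$$D_j^cG(x)=\mathcal T_jG(x-he_j),\qquad (D_1^2-D_2^2)G(x)=\mathcal T_3G(x-he_1),\qquad D_j^+=D_j^c+\tfrac h2D_j^2 .$$
Recall that $f(w^*)=f(\chi w^*)$ and $a(\chi w^*)=\hat a$.

(i) Normalize $G(x)=1$. Let $b$ be the largest value of $G$ at the neighbors, and let $t=\max_j|D_j^2G(x)|$. Then $D_j^cG(x)$ and $(D_1^2-D_2^2)G(x)$ are $O(\theta b)$, and $b\le1+h\theta b+h^2t/2$. The bound on $\mathcal T_0G(x)$, with (4.2) and (4.4), gives
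$$(D_1^2+D_2^2)G(x)=2\chi w^*+O(\theta+h+\theta b+ht).$$
For small $\theta$ and $h$, these relations force $b,t\le K$. Consequently, in the insurer's own direction,
$$P=1+O(\theta+h),\qquad Q=1+\chi w^*+O(\theta+h).$$
By (4.3), $1+w^*>1/(1-\iota)$ and $1-w^*<1/(1+\iota)$. So for small $\theta$ the unique minimizer in (2.3) is $\hat a(x)$. Finally, at $x$,
$$|\mathcal T_i\mathcal PG|=|\mathcal P\mathcal T_iG|\le\theta\,\mathcal PG,\qquad \mathcal PG>0 .$$

(ii) By (4.4), $D_j^+G=O(\varepsilon+h)$ and $D_j^2G=\chi w^*+O(\varepsilon+h)$ at the five nodes. Hence every $\mathcal T_iG(x)$ is $O(\varepsilon+h)$. Take $\varepsilon$ small compared with $\theta$. ∎

**Theorem 4.7.** *Let $\kappa=\ell_1/\ell_2\in(\kappa_0,1]$ with $\ell_1,\ell_2$ odd positive integers, and let $I$ be a band. For an odd integer $q\ge3$, set*
$$\varphi_1(y)=\varphi_2(y)=\varphi(y)=-\sum_{i\ge1}e^{-q^{i/5}}\cos(\pi\ell_2q^iy).$$
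*This function is $C^\infty$, and each of its norms $\|\varphi\|_m$ tends to $0$ as $q\to\infty$. For every sufficiently large odd $q$, the following hold.*

(a) *For $h=q^{-m}$ with $m$ large, every one-step game has a unique equilibrium, and*
$$\sup_{n\delta\le T}\ \sup_{x\in h\mathbb Z^2}|G_n(x)-G^\infty(n\delta,x)|=O(h).$$
*Here $G^\infty$ is the normalized expected utility for the uncontrolled processes*
$$dX_j=\frac{1-\iota^2}{1+\iota^2}\,dt+\frac{1-\iota^2}{\sqrt{1+\iota^2}}\,dW_j,\qquad j=1,2.\tag{4.5}$$

(b) *$G^\infty$ does not solve (2.2). Open-loop equilibria exist from every $x$, and for each of them $G^{\infty,k}(T,x)$ is at most $e^{-\Gamma T/2}$ times the normalized value of insurer $k$.*

**Proof.** Take $\varepsilon$ from Lemma 4.6. We will choose, in this order, a small $\omega$, an integer $n_2$, a small $\beta$, a large $q$, and a small $h$. Put
$$\mu_0=\frac{1+\mu}2,\qquad N=\Big\lceil\frac{2h^{-1/5}}{\log\mu_0}\Big\rceil ,$$
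so that $hN^4\to0$. We show that every node is locked after $N$ steps.

Since $q,\ell_1,\ell_2$ are odd, each cosine with $i\ge m$, evaluated at $y=c_k\cdot x$, equals $\chi(x)$ on the lattice. Thus
$$G_0=\bar G_0-\tfrac14h^2A_0\chi,\qquad A_0=4h^{-2}\sum_{i\ge m}e^{-q^{i/5}},$$
where $\bar G_0$ contains the constant and the terms with $i<m$. We have $A_0\ge e^{-h^{-1/5}}$, and $A_0\to0$ as $h\to0$.

*Step 1: The low frequencies stay small for $N$ steps.* Let $\bar G_n$ solve (3.1) on $\mathbb R^2$ with data $\bar G_0$, and put $z_n=J_h\bar G_n-J^\circ$. Then
$$z_{n+1}=z_n+\delta J_hF(J^\circ+z_n).$$
The symbol of $\delta J_h$ is $O(h^2+h|\xi|)$. For a constant $R$ and $n\le N$, set
$$\mathcal Z_n=\int(1+|\xi|)\sup_{i\le n}e^{Rh(N-i)|\xi|}|\hat z_i|(d\xi).$$
This is again an algebra norm. Since $\sum_{i\ge1}h|\xi|e^{-Rh|\xi|i}\le1/R$, we have, while $\mathcal Z_n$ is small,
$$\mathcal Z_{n+1}\le\mathcal Z_0+KNh^2+K(Nh^2+1/R)\mathcal Z_n .$$
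Fix $R$ with $K/R\le1/4$.

The frequency of the term with index $i<m$ satisfies
$$RhN|\xi|\le KRq^{i-4m/5}\le KRq^{-4/5}q^{i/5}\le\tfrac12q^{i/5}$$
for large $q$. Hence $\mathcal Z_0\le Kh+K\sum_{i\ge1}q^{3i}e^{-q^{i/5}/2}$. For any small $\beta$, induction gives $\mathcal Z_N\le\beta$ when $q$ is large and $h$ is small. In particular, for $n\le N$,
$$|z_n|\le\beta,\qquad |z_n(x)-z_0(x')|\le K(|x-x'|+nh).\tag{4.6}$$

*Step 2: Freezing the background.* Fix a node $x_*$, and put
$$J_*=J^\circ+z_0(x_*),\qquad C_n=\{x\in h\mathbb Z^2:|x-x_*|_1\le(N+4-n)h\}.$$
The scaled difference $Y_n=h^{-2}(G_n-\bar G_n)$ satisfies
$$Y_{n+1}=Y_n+r\big[F(J^\circ+z_n+h^2J_hY_n)-F(J^\circ+z_n)\big].\tag{4.7}$$
Let $\mathcal DY$ have entries $P^k_j=0$ and $Q^k_j=h^2D_j^2Y^k$. Then $h^2J_h-\mathcal D$ is a nearest-neighbor operator of norm $O(h)$. We compare (4.7) with
$$Y^*_{n+1}=Y^*_n+r\big[F(J_*+\mathcal DY^*_n)-F(J_*)\big],\qquad Y^*_0=Y_0 .\tag{4.8}$$

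Let $B_*=\mathrm{Id}+rF'(J_*)\mathcal D$ and $s_j=\sin^2(h\xi_j/2)$. By (2.4), the symbol of $B_*$ is
$$\big(1-2r(a_1^2s_1+a_2^2s_2)\big)\mathrm{Id}+4r\begin{pmatrix}0&\gamma_1s_2\\\gamma_2s_1&0\end{pmatrix},$$
where $a_j=1+O(\beta)$ and $\gamma_j=\gamma+O(\beta)$. Its larger eigenvalue is
$$1-2r(a_1^2s_1+a_2^2s_2)+4r\sqrt{\gamma_1\gamma_2s_1s_2}.$$
This is concave on $[0,1]^2$. Its partial derivatives at $(1,1)$ are positive, because $\gamma>1$ and $\beta$ is small. So its maximum $\mu_*$ is attained at $(1,1)$, and $\mu_0\le\mu_*\le2$. By (F1) and (F3),
$$\|B_*^n\|_{\infty\to\infty}\le K(n+1)^2\mu_*^n .\tag{4.9}$$

Put $A_n=A_0\mu_*^n$, and let $n_1$ be the last $n$ with $A_n\le\omega$. Then $n_1\le N/2$ and $A_{n_1}>\omega/2$. We will use the bound $\sum_{i<n}(n-i)^2A_i\le KA_n$.

*Step 3: The frozen solution saturates.* The solution of (4.8) is a spatially constant vector minus $\chi w_n/4$, where $w_n\in\mathbb R^2$ satisfies
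$$w_{n+1}=\Psi_*(w_n):=w_n-2r\big[F(J_*+E(w_n))-F(J_*-E(w_n))\big],\qquad w_0=(A_0,A_0).$$
The matrix $\Psi_*'(0)$ is the symbol of $B_*$ at $s_1=s_2=1$. Its entries are positive, and its eigenvector for $\mu_*$ is $(\sqrt{\gamma_1},\sqrt{\gamma_2})$. So both components of $\Psi_*'(0)^nw_0$ lie in $[A_n/2,2A_n]$.

For small $\omega$, induction with Duhamel's formula and (4.9) gives
$$\|Y^*_n\|_\infty\le A_n,\qquad \|Y^*_n-B_*^nY_0\|_\infty\le K\sum_{i<n}(n-i)^2\mu_*^{n-i}A_i^2\le KA_n^2\qquad(n\le n_1).$$
Hence $w_{n_1}\in[\omega/8,3\omega]^2$.

Let $\Psi$ be the map $\Psi_*$ with $J^\circ$ in place of $J_*$. It commutes with exchanging the two components, and $\Psi'(0)$ has the eigenvalue $1-4r(1+\gamma)\in[0,1)$ on $(1,-1)$. Thus $|\Psi^1(w)-\Psi^2(w)|\le|w^1-w^2|$ near $0$. Also $\Psi_*(w)-\Psi(w)=O(\beta|w|)$ there. Summing over the steps gives $|w^1_{n_1}-w^2_{n_1}|\le K\beta$.

On the diagonal, $\Psi$ is the map $w\mapsto w+2rd(w)$. Choose $n_2$ so that its $n_2$-th iterate sends $[\omega/8,3\omega]$ to within $\varepsilon/6$ of $w^*$, and put $n_*=n_1+n_2$. By continuity, for sufficiently small $\beta\le\varepsilon/3$,
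$$|w_{n_*}-(w^*,w^*)|\le\varepsilon/3.\tag{4.10}$$
These choices do not depend on $x_*$, and $n_*\le N$ for small $h$.

*Step 4: The true solution follows the frozen one.* Let $\Delta_n=\max_{C_n}|Y_n-Y^*_n|$. Suppose that $n<n_1$ and $\Delta_n\le A_n$. By (4.6)–(4.8), on $C_{n+1}$,
$$Y_{n+1}-Y^*_{n+1}=B_*(Y_n-Y^*_n)+O(A_n\Delta_n+hNA_n).$$
Each step involves only nearest neighbors, so Duhamel's formula applies inside the sets $C_n$. With (4.9) it gives
$$\frac{\Delta_n}{A_n}\le K\sum_{i<n}(n-i)^2(\Delta_i+hN)\le K\omega\max_{i<n}\frac{\Delta_i}{A_i}+KhN^4 .$$
For $K\omega\le1/2$ and small $h$, induction yields $\Delta_n\le2KhN^4A_n$ for all $n\le n_1$.

During the next $n_2$ steps the arguments of $F$ stay bounded, and their entries $P^k_k$ stay near $1$. Since $F$ is Lipschitz there and $n_2$ is fixed, $\Delta_n\to0$ uniformly for $n\le n_*$ and uniformly in $x_*$. The one-step equilibria at $x_*$ are unique up to this time, because $P^k_k>0$.

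By (4.6) and (4.10), on $C_{n_*+1}$,
$$|J_hG_{n_*}-J^\circ-\chi E(w^*,w^*)|\le\varepsilon .$$
On the same set $G_{n_*}=G_0+O(N\delta)$, so $|G_{n_*}-1|\le\varepsilon$ for large $q$. By Lemma 4.6(ii), every node of $C_{n_*+2}$ is locked for $G_{n_*}$.

*Step 5: The pattern persists.* Let $\tilde G_n=\mathcal P^{n-n_*}G_{n_*}$. By Lemma 4.6(i) and induction, for $n_*\le n\le N$, every node of $C_{n+2}$ is locked for $\tilde G_n$, and $G_n=\tilde G_n$ on $C_{n+2}$. The set $C_{N+2}$ contains all the nodes that the operators $\mathcal T_i$ use at $x_*$. So $x_*$ is locked for $G_N$.

Since $x_*$ was arbitrary, Lemma 4.6(i) now applies on the whole lattice. Therefore
$$G_n=\mathcal P^{n-N}G_N\qquad\text{for all }n\ge N,$$
and all one-step equilibria are unique. The bound on $\mathcal T_0$ also shows that $G_n=G_0+O(N\delta)=G_0+O(h)$ for all $n\le N$.

*Step 6: Identification of the limit.* The function $G^\infty$ is smooth, with bounded derivatives. Using the entries of $J_0G^\infty$, put
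$$H^k_\pm=\sum_j\big(\tfrac12a_\pm^2Q^k_j-a_\pm P^k_j\big),\qquad \psi=\frac{H_+-H_-}{a_+^2+a_-^2}.$$
The backward equation for (4.5) reads
$$\partial_\tau G^\infty=\frac{a_+^2H_-+a_-^2H_+}{a_+^2+a_-^2}=H_-+a_-^2\psi=H_+-a_+^2\psi .\tag{4.11}$$
Let $\hat G=G^\infty-\frac14h^2\chi\psi$. By Taylor's formula, $(\mathcal P\hat G-\hat G)/\delta$ equals $H_-+a_-^2\psi+O(h)$ where $\chi=1$, and $H_+-a_+^2\psi+O(h)$ where $\chi=-1$. Thus
$$\hat G(\tau+\delta,\cdot)=\mathcal P\hat G(\tau,\cdot)+O(\delta h).$$
Since $\|\mathcal P\|_{\infty\to\infty}\le1+K\delta$ and $G_N=\hat G(N\delta,\cdot)+O(h)$, part (a) follows.

Applied to the constant function $1$, the right side of (4.11) equals $f(w^*)=\nu-\Gamma$. Hence
$$G^{\infty,k}=e^{(\nu-\Gamma)\tau}\big(1+O(\|\varphi\|_0)\big).$$
At $\tau=0$, each component of $\partial_\tau G^\infty-F(J_0G^\infty)$ equals $-\Gamma+O(\|\varphi\|_2)$. Together with Lemma 4.1, this proves (b) for large $q$. ∎

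**Remark 4.8.** The two insurers end up colluding through the parity of the grid. At even nodes both retain little, which helps the rival and keeps the chain there longer. At odd nodes both retain much in order to leave quickly. By Theorem 4.7(b), both obtain more than in any open-loop equilibrium.

The discrete feedbacks change by $2\iota$ between adjacent nodes. This is why the convergence proof for control problems cannot be applied to one player at a time: the rival's feedback changes with the mesh and has no continuous limit.

## 5 Examples

### 5.1 Brownian Risks

Take $\kappa=0.8$, $I=[0,4]$, $T=1$ and $r=1/768$. Then $\nu=0.62$, $\Gamma=0.22$ and $\Lambda\approx1.758$. At $h=0.01$, the leading term of the precision requirement in Theorem 4.5 is about $7{,}600$ decimal digits. For $\kappa=0.6$, the sufficient precision $h^{11}$ corresponds to $22$ digits. Both figures are evaluations of asymptotic formulas.

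For Theorem 4.7 one may take $\kappa=7/9$ and $I=[0.8,1.2]$. The true exponent is $\nu\approx0.580$, while the algorithm produces $\nu-\Gamma\approx0.506$.

### 5.2 Compound Poisson Claims

We now consider the model of Bui et al. (2018) with one regime, a constant market index, zero interest, no risky investment, and $U_k(y)=-e^{-y}$. Each insurer has premium income $c$. Its claims $A$ arrive at rate $\lambda$ and are exponentially distributed with parameter $\vartheta>1$. Write $\Phi(s)=\mathbb Ee^{sA}=\vartheta/(\vartheta-s)$.

Retaining a proportion $a\in[0,1]$ costs the reinsurance premium $\pi_*(1-a)$, where $\pi_*=\lambda\Phi'(a^*)$ and $0<a^*<1$. The coordinate $x_k$ now denotes the relative surplus of insurer $k$. Its drift is
$$b_k=(1-\kappa)c-\pi_*(1-a_k)+\kappa\pi_*(1-a_l).$$
Since $a^*$ minimizes $\lambda\Phi(a)-\pi_*a$, the constant pair $(a^*,a^*)$ is an equilibrium.

With jumps rounded to the nearest grid point, the recursion of Bui et al. is
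$$\begin{aligned}V^k_{n+1}(x)={}&(1-2\lambda\delta)\Big\{V^k_n(x)+\frac{\delta|b_k|}h\big[V^k_n(x+\operatorname{sgn}(b_k)he_k)-V^k_n(x)\big]\Big\}\\&+\lambda\delta\,\mathbb EV^k_n(x-[a_kA]_he_k)+\lambda\delta\,\mathbb EV^k_n(x+[\kappa a_lA]_he_k),\end{aligned}$$
evaluated at a one-step equilibrium. There is no diffusion, so we take $\delta=2rh$ with $r$ small.

**Proposition 5.1.** *Let $\kappa\in(0,1)$, and suppose that*
$$\tfrac12\Theta<(1-\kappa)c<\Theta,\qquad \Theta=\tfrac12\kappa\lambda(\vartheta-1)\big(\Phi'(1)-\Phi'(-\kappa)\big).$$
*If $a^*$ is sufficiently close to $1$, there is $s_0>0$ with the following property. For $0<s<s_0$, multiply the terminal values by $1-e^{-s/h}\chi$. Then all one-step equilibria are unique for small $h$, and the computed values at horizon $T$ converge to a limit strictly above the value of $(a^*,a^*)$.*

**Proof.** Write $V^k_n=-e^{-x_k}g_n(1-\frac12hw_n\chi)$. At a node where $\chi w_n=w$, one step increases the normalized value of insurer $k$ by $\delta g_nC_h(a_k,a_l,w)$, which that insurer minimizes. Uniformly for bounded $w$,
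$$C_h\to C=-b_k+|b_k|w+\lambda\big(\Phi(a_k)+\Phi(-\kappa a_l)-2\big).$$

Choose $a_0\in(0,1)$ such that $b_k>0$ on $[a_0,1]^2$. At $w=0$, the function $C$ is strictly convex in $a_k$, with minimizer $a^*$. So there is a small $L$ such that all best responses lie in $[a_0,1]$ when $|w|\le L$, $a^*$ is near $1$, and $h$ is small.

On $[a_0,1]^2$, $C_h$ is the sum of a function of $(a_k,w)$ and a function of $(a_l,w)$. It converges there with all derivatives, because after a change of variables the controls enter the jump terms only through the exponential densities. Hence the one-step equilibrium is unique and symmetric. The pair $(g_n,w_n)$ obeys (4.1), where $f_h(w)$ is the equilibrium value of $C_h$. Moreover $f_h\to f$ uniformly, and in $C^1$ near $0$ by the implicit function theorem, where
$$f(w)=C(a(w),a(w),w),\qquad a(w)=\min\Big\{1,\ \vartheta-\frac{\vartheta-a^*}{\sqrt{1-w}}\Big\}.$$

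The constraint is active for $w\le-w_+$, where $w_+=\big(\frac{\vartheta-a^*}{\vartheta-1}\big)^2-1$. There $f'=(1-\kappa)c$. For $w>-w_+$,
$$f'(w)=b_k+a'(w)\,\kappa\lambda\big(\Phi'(a)-\Phi'(-\kappa a)\big)=(1-\kappa)c-\Theta+O(L+1-a^*).$$
Take $L$ and $1-a^*$ small. Then $f'<0$ on $(-w_+,L]$, so $d$ increases on $(0,w_+)$. On $(w_+,L]$, the derivative $d'$ is close to $\Theta-2(1-\kappa)c<0$.

Now fix $L$ and let $a^*\to1$, so that $w_+\to0$. Then $d$ has a single zero $w^*\in(0,L)$, and $f(w^*)<f(0)$. The normalized value of $(a^*,a^*)$ is $e^{f(0)T}$. Lemma 4.3 with $w_0=2e^{-s/h}/h$ gives the result, with $s_0=T\log(1-4rf'(0))/(2r)$. ∎

The condition holds, for instance, for $\kappa=1/2$, $\vartheta=11$ and $c=1.15\lambda/\vartheta$. This is a safety loading of 15% for the insurers and just under 21% for the reinsurer. So the stable range $\kappa<\kappa_0$ of Theorem 4.5(a) does not carry over to this recursion.

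## 6 Concluding Remarks

In the symmetric diffusion game, $\kappa_0$ is the largest constant below which the standard chain converges to the solution of the HJI system for all retention intervals in (2.1) and all smooth utilities sufficiently near the exponential one. Above $\kappa_0$, local consistency does not suffice, even together with nondegenerate noise, smooth concave utilities and unique one-step equilibria. Refining the mesh need not reveal the error, since in Theorem 4.7 the values converge at the expected rate.

For unequal insurers, the computation behind (3.2) gives a backward-parabolic mode when $k_1k_2(1+k_1)(1+k_2)>1$, where $k_1=\kappa_1\eta_1/\eta_2$ and $k_2=\kappa_2\eta_2/\eta_1$. For the weights and risk aversions used by Bui et al., this product is about $1.72$. We have proved the nonlinear statements only in the symmetric case.

We have not decided the case $\kappa=\kappa_0$, nor whether Theorem 4.7 extends to the full retention range. We also make no claim about equilibria in history-dependent strategies, where threats can support additional payoffs.
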